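# Exact Conditions for Polynomial Time Query Learnability of Automata and Grammars

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Watanabe and Gavaldà showed that subset and superset queries have exactly the power of $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machines on circuit representations of repetitive sets. They used this to connect learnability with representation finding problems. For nondeterministic finite automata (*NFA*) and context-free grammars (*CFG*) their characterization was partial. We complete it, and we identify the exact condition for learnability.

For either class, each of the following is equivalent to $\Delta_2^{\rm P}=\Sigma_2^{\rm P}$: (1) subset and superset queries have $\mathrm{P}^{\mathrm{NP}_1^{()}}$ power on repetitive sets; (2) repetitive sets are learnable with these queries; (3) the whole class is learnable with all of Angluin's queries; (4) all representation finding problems of the class are $\mathrm{P}^{\mathrm{NP}_1^{()}}$-solvable. With subset and superset queries alone, the whole class is learnable if and only if $\mathrm P=\mathrm{NP}$. The main tool is a proof that the automaton size and the grammar size of a set given by a circuit are $\Sigma_2^{\rm P}$-hard to estimate, even with an exponential gap.

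## 1. Introduction

A query learner must describe an unknown set after questioning a teacher about it. Some questions are hard to answer, so the teacher supplies computing power as well as information. Watanabe and Gavaldà [18] compared this power with the power needed to find a description. We keep their setting.

(1) The goal is a representation that is correct on all strings up to a given length.

(2) Learners are deterministic and run in polynomial time. The basic query-answer type is (Sub,Sup;), meaning subset and superset queries with yes/no answers.

(3) Targets, queries and outputs belong to the same representation class. Targets of the form $Y\cup Y\#Y\cup\cdots$, called *repetitive*, play a special role.

The main theorem of [18] concerns the class *CIR* of circuit expressions. On repetitive sets, its (Sub,Sup;)-learners are exactly as powerful as $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machines. These are $\mathrm{P}^{\rm NP}$ machines that consult the target once per nondeterministic path. For a representation class $C$, consider the following statement.

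$(*)_C$ There is a set with polynomial size $C$-representations for which no $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine finds $C$-representations.

It is shown in [18] that $(*)_C$ implies nonlearnability for each of *NFA*, *CFG* and *CIR*. An implication in the other direction is proved only for the repetitive part of *CIR*. For automata and grammars the required simulation is left open. The paper ends by asking, with *CIR* as its example, whether $\Delta_2^{\rm P}\ne\Sigma_2^{\rm P}$ implies $(*)$.

We settle these questions for $C=\mathit{NFA}$ and $C=\mathit{CFG}$. Theorem 4.5 shows that the following are equivalent:

- $\Delta_2^{\rm P}=\Sigma_2^{\rm P}$;
- $(*)_C$ fails;
- (Sub,Sup;)-learners for $C$ have $\mathrm{P}^{\mathrm{NP}_1^{()}}$ power on repetitive sets;
- the repetitive sets in $C$ are (Sub,Sup;)-learnable;
- all of $C$ is learnable with the six query types of Angluin [1].

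The limit of one query per path may be dropped from these statements. For *NFA*, one may also replace the repetitive sets in the fourth statement by all languages that are not sparse. Theorem 4.6 shows that all of $C$ is (Sub,Sup;)-learnable if and only if $\mathrm P=\mathrm{NP}$. This replaces the hypothesis $(*)_C$ in the nonlearnability result [18, Corollary 3.5(2)] by the weakest possible one. We prove nothing new about *CIR*, and Section 5 explains why the same equivalences should not be expected for it.

The proofs rest on Theorem 3.1. It turns a sentence $\exists y\,\forall z\,\varphi$ into an easily decidable finite language. If the sentence is true, the language has a small automaton. If it is false, every grammar for the language is exponentially large.

Several earlier works are close to ours. Bshouty, Cleve, Gavaldà, Kannan and Tamon [5] learn all circuits in randomized polynomial time with subset and superset queries. Our results show that their theorem does not extend to *NFA* or *CFG*, even on repetitive sets, unless the polynomial hierarchy collapses. Gavaldà [8] proved that $(*)_{CIR}$ implies $\Delta_2^{\rm P}\neq\Sigma_2^{\rm P}$, and lower bounds for representation finding by weaker machines appear in [9, 18]. Angluin and Kharitonov [2] ruled out learning *NFA* and *CFG* with membership and equivalence queries under cryptographic assumptions.

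Balcázar, Castro and Guijarro [3] showed that polynomially many proper subset and superset queries suffice for DNF formulas. Köbler and Lindner [13] convert such query bounds into polynomial time learners with a $\Sigma_3^{\rm P}$ oracle. They also show that the oracle in their general theorem cannot be lowered unless the hierarchy collapses. As far as we know, no such lower bound was known for automata or grammars. Our Theorem 4.1 adapts the methods of these two papers.

Umans [17] proved $\Sigma_2^{\rm P}$-hardness of approximation, within polynomial factors, for other minimization problems. The idea of extracting a subspace from a device that processes a long sum comes from linear sketching, as in the work of Hosseini, Lovett and Yaroslavtsev [10]. Lemma 3.3 is a version of it for grammars. Theorem 3.8 uses the graph product method of Chalermsook et al. [6, 7], with an added argument for grammars.

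## 2. Preliminaries

The alphabet is $\Sigma=\{0,1,\#\}$, the empty string is $\lambda$, and $X^{\le m}$ is the set of strings in $X$ of length at most $m$. Strings are ordered first by length and then lexicographically. A set $X$ is *sparse* if $|X^{\le m}|$ is bounded by a polynomial in $m$. For $Y\subseteq\{0,1\}^*$, put $Rep(Y)=Y(\#Y)^*$. Sets of this form are *repetitive*.

### 2.1. Query Learning

Throughout, $C=(R,\Phi)$ is *NFA* or *CFG* in a standard encoding. Here $R$ is the set of representations and $\Phi(r)$ is the language of $r$. An nfa of length $n$ has at most $n$ states. We write $R_C^{\rm rep}$ for the representations of repetitive sets. We call $r$ an *$m$-representation* of $X$ if $\Phi(r)^{\le m}=X^{\le m}$.

The following standard operations take polynomial time:

- testing membership and emptiness;
- forming the union of a list of representations, intersecting with a deterministic automaton (dfa), and applying $Rep$;
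- converting an nfa to a grammar, and applying a finite transducer to a grammar;
- converting a grammar to Chomsky normal form, up to the empty string.

A learner receives $n$ and $m$, and halts in time polynomial in $n+m$ whatever answers it gets. Let $X$ be the target. A membership query asks whether $x\in X$. For $H=\Phi(r')$, the subset, superset, equivalence, disjointness and exhaustiveness queries ask respectively whether
$$H\subseteq X,\qquad H\supseteq X,\qquad H=X,\qquad H\cap X=\emptyset,\qquad H\cup X=\Sigma^*.$$
A *$b$-bounded teacher* takes only strings of length at most $b(n+m)$ into account. The type (Sub,Sup;) allows subset and superset queries with yes/no answers. The type All allows all six queries, and each counterexample returned is the least one.

**Definition 2.1.** A set $Q\subseteq R$ is *$\alpha$-learnable* if there are a learner of type $\alpha$ and a polynomial $b$ with the following property. For all $r\in Q$, $n\ge |r|$ and $m\geq 0$, and every $b$-bounded teacher for $\Phi(r)$, the learner outputs an $m$-representation of $\Phi(r)$.

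### 2.2. Machine Types and Complexity Classes

A $\mathrm{P}^{\mathrm{NP}^{()}}$-machine is a deterministic polynomial time machine that calls a nondeterministic polynomial time oracle acceptor. It is a $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine if the acceptor makes one oracle query on each path.

**Definition 2.2.** A machine type is a *lower bound* for $\alpha$-learners on $Q$ if every machine $M$ of that type has an $\alpha$-learner $S$ and a polynomial $b$ with the following property. For all $r\in Q$ and $n,m\ge0$, if $M^{\Phi(r)}(0^n,0^m)$ is an $m$-representation of $\Phi(r)$, then so is the output of $S$ on $(n,m)$ with any $b$-bounded teacher for $\Phi(r)$.

**Remark.** This is the notion used in [18]. All our results also hold if the property is required only for $n\ge|r|$.

For a Boolean formula $\varphi(y,z)$, a *witness* is a string $y$ with $\varphi(y,z)=1$ for all $z$. We call $\varphi$ *true* if it has a witness. Deciding this is $\Sigma_2^{\rm P}$-complete [15]. If $\varphi$ has length $k$, we regard $y$ as a $k$-bit string, some bits of which may be unused. Recall that $\Delta_2^{\rm P}=\mathrm P^{\rm NP}$, and that $\Delta_2^{\rm P}=\Sigma_2^{\rm P}$ implies $\mathrm{PH}=\Delta_2^{\rm P}$.

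### 2.3. Representation Finding

A set $A$ belongs to $\mathrm{P/poly}[C]$ if it has $m$-representations in $C$ of length polynomial in $m$. A machine $M$ *solves* FIND-REP$(A|C)$ if, for every $m$, the output $M^A(0^m)$ is an $m$-representation of $A$ in $C$.

## 3. Hardness Results and Their Applications

We first construct the hard languages. We then apply them to learning, to representation finding, and to the simulation of machines by learners.

**Theorem 3.1.** From a formula $\varphi$ of length $k$ one can compute in polynomial time a number $\ell\ge k$, in unary, and circuits for sets $Z_\varphi\subseteq L_\varphi\subseteq\{0,1\}^\ell$ with the following properties.

(1) From $\varphi$ and $y$ one can compute in polynomial time an nfa $E_{\varphi,y}$. If $y$ is a witness, then $\Phi(E_{\varphi,y})=L_\varphi$.

(2) If $\varphi$ is false and $k$ is sufficiently large, then every grammar $\Gamma$ in Chomsky normal form satisfying
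$$Z_\varphi\subseteq\Phi(\Gamma)\cap\{0,1\}^\ell\subseteq L_\varphi$$
has more than $2^k$ nonterminals.

**Remark.** Call any representation that satisfies these two inclusions a *separator* for $\varphi$. Being a separator is a coNP property. By (2), for every polynomial $q$, only finitely many false formulas have a separator of length at most $q(k)$.

We now give the construction. Identify $\{0,1\}^k$ with the field $\mathbb F=\mathrm{GF}(2^k)$. This field can be constructed in deterministic polynomial time [14]. The roots in $\mathbb F$ of a nonzero polynomial over $\mathbb F$ can also be found in deterministic polynomial time [4].

Let $V$ be the set of polynomials over $\mathbb F$ of degree less than $49k$. It is a vector space over $\mathbb F_2$ of dimension $N=49k^2$. We write $p[j]$, $1\le j\le N$, for the binary coordinates of $p\in V$. All spans and codimensions below are over $\mathbb F_2$.

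Put $s=36(N+1)$. A tuple $d=(d_1,\dots,d_s)\in V^s$ is *refuting* if there is a nonzero $p\in V$ such that

(a) $\mu p\in\mathrm{span}(d_1,\dots,d_s)$ for every $\mu\in\mathbb F$, and

(b) no root of $p$ in $\mathbb F$ is a witness for $\varphi$.

This is an NP property. Condition (a) need only be checked for $\mu$ in a basis of $\mathbb F$. Condition (b) is certified by one falsifying $z$ for each of the fewer than $49k$ roots. The Cook–Levin construction therefore gives, in polynomial time, a 3-CNF formula $\Psi(d,\pi)$ with $\pi\in\mathbb F_2^K$ such that
$$d\text{ is refuting}\iff\exists\pi\ [\Psi(d,\pi)=1].$$

Put $\beta=N+NK$, $t=36\beta s$ and $\ell=t(\beta+1)+1$. Write a string $w\in\{0,1\}^\ell$ as
$$w=e_0\,a_1\,e_1\,a_2\cdots a_t\,e_t,$$
where the *markers* $e_i$ are single bits and the *blocks* $a_i$ have $\beta$ bits. Divide the blocks into $s$ *groups*, each made of $36\beta$ consecutive blocks. Read each block as
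$$a_i=(a_i^0,a_i^1,\dots,a_i^N)\in V\times(\mathbb F_2^K)^N,$$
and define
$$d_g^w=\sum_{i\text{ in group }g}a_i^0\quad(1\le g\le s),\qquad \pi_j^w=\sum_{i=1}^t a_i^j\quad(1\le j\le N).$$
Finally, with $d^w=(d_1^w,\dots,d_s^w)$, let
$$\begin{aligned}
Z_\varphi&=\{w: d^w=0\},\\
I_\varphi&=\{w:\exists g,j\ [\,d_g^w[j]=1\ \wedge\ \Psi(d^w,\pi_j^w)=0\,]\},\\
L_\varphi&=Z_\varphi\cup I_\varphi.
\end{aligned}$$
Thus a string lies outside $L_\varphi$ exactly when $d^w\neq0$ and, for every coordinate $j$ used by $d^w$, the string $\pi_j^w$ proves that $d^w$ is refuting.

**Lemma 3.2.** Part (1) of Theorem 3.1 holds.

**Proof.** Each bit of $d^w$ and of $\pi^w_j$ is the parity of a fixed set of positions of $w$. So $I_\varphi$ is a union, over $g$, $j$ and the clauses of $\Psi$, of sets defined by at most four parity equations. Each such set has a dfa with $O(\ell)$ states.

Fix a nonzero $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$, and put
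$$Q_y=\{w:\tau(d_g^w(y))=0\text{ for all }g\}.$$
This imposes one parity equation on each group. The groups occupy disjoint intervals, so $Q_y$ also has a dfa with $O(\ell)$ states. Let $E_{\varphi,y}$ be the resulting nfa for $I_\varphi\cup Q_y$. It accepts all of $L_\varphi$, since $Z_\varphi\subseteq Q_y$.

Suppose that $w\in Q_y-L_\varphi$. Then $d^w$ is refuting. Take $p$ as in (a) and (b). The map $f\mapsto\tau(f(y))$ is linear and vanishes on every $d_g^w$. By (a), $\tau(\mu\,p(y))=0$ for all $\mu\in\mathbb F$, and hence $p(y)=0$. By (b), $y$ is not a witness. So $Q_y\subseteq L_\varphi$ whenever $y$ is a witness. □

The next lemma says that a small grammar has little control over the sums of many groups. Let $\sigma_g(w)\in\mathbb F_2^\beta$ be the sum of the blocks of $w$ in group $g$.

**Lemma 3.3.** Assume that $2(\ell+1)^4<2^k$. Let $\Gamma$ be a grammar in Chomsky normal form with at most $2^k$ nonterminals and with $Z_\varphi\subseteq\Phi(\Gamma)$. Then there are a string $w\in Z_\varphi$, distinct groups $g_0,\dots,g_N$, and subspaces $U_0,\dots,U_N\subseteq\mathbb F_2^\beta$ of codimension at most $24k$ with the following property.

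For every choice of $u_0\in U_0,\dots,u_N\in U_N$, the grammar generates a string $w'\in\{0,1\}^\ell$ such that
$$\sigma_{g_i}(w')=\sigma_{g_i}(w)+u_i\qquad(0\le i\le N),$$
and $\sigma_g(w')=\sigma_g(w)$ for every other group $g$.

**Proof.** *Step 1: choosing $w$.* A *frame* is a tuple $(A,B,I,J)$ of two nonterminals and two intervals of positions. Each interval is empty or lies within one block. If both are nonempty, they lie in different blocks. There are at most $2^{2k}(\ell+1)^4$ frames.

Let $w_I$ denote the part of $w$ on $I$. The frame *fits* $w$ if $A\Rightarrow^*w_I\,B\,w_J$. Its left and right *option sets* at $w$ are
$$\{u\in\{0,1\}^{|I|}:A\Rightarrow^*u\,B\,w_J\}\quad\text{and}\quad\{v\in\{0,1\}^{|J|}:A\Rightarrow^*w_I\,B\,v\}.$$
The *density* of an option set is the fraction of binary strings of the relevant length that it contains.

Choose $w$ uniformly from $Z_\varphi$. Every group has at least three blocks, so any two blocks are independent and uniform. Fix a frame and condition on $w_J$. This determines the left option set, and the frame fits exactly when the uniform string $w_I$ falls in that set. Hence the probability that the frame fits and its left option set has density below $2^{-3k}$ is at most $2^{-3k}$. The same holds on the right. Now
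$$2\cdot2^{2k}(\ell+1)^4\cdot2^{-3k}<1.$$
So we can fix $w\in Z_\varphi$ such that both option sets of every fitting frame have density at least $2^{-3k}$.

*Step 2: blocks that can be changed independently.* Take a parse tree of $w$. The nonterminal nodes whose yield contains a marker form a subtree that includes the root. This subtree has $t+1$ leaves, and hence $t$ nodes with two children. Deleting the edges from those $t$ nodes to their children splits it into $2t+1$ downward paths.

Consider one such path, with top label $A$ and bottom label $B$. Let $I$ and $J$ be the parts of the top node's yield to the left and to the right of the bottom node's yield. They contain no marker, and a marker lies between them. Therefore $(A,B,I,J)$ is a fitting frame.

The nonempty intervals obtained in this way partition the positions of the blocks. Both intervals of the path containing the root are empty, because $w$ begins and ends with a marker. So there are at most $4t$ nonempty intervals, and at least $t/2$ blocks consist of at most eight of them. Each such block shares a path with at most eight other blocks. We can therefore greedily *select* at least $t/18=2\beta s$ of these blocks so that no two share a path.

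For a selected block $i$, let $\mathcal A_i\subseteq\mathbb F_2^\beta$ be the product of the option sets of its intervals. Then $a_i\in\mathcal A_i$ and $|\mathcal A_i|\ge2^{\beta-24k}$. Replace all the selected blocks at once by arbitrary members of their sets $\mathcal A_i$. On each path at most one interval changes, and it changes to one of its options. So the new string is still generated by $\Gamma$.

*Step 3: the subspaces.* Groups with fewer than $\beta$ selected blocks contain at most $\beta s$ selected blocks in total. The other groups thus contain at least $\beta s$, so there are at least $\beta s/(36\beta)=N+1$ of them. Take $g_0,\dots,g_N$ among these.

In each of these groups, go through the selected blocks in turn, starting from $U=\{0\}$. While $U$ has codimension greater than $24k$, we have $|U|<|\mathcal A_i|$. So there is an $a_i'\in\mathcal A_i$ with $a_i+a_i'\notin U$, and we extend $U$ by this vector. After at most $\beta$ steps the codimension is at most $24k$.

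Every element of $U$ is a sum of some of the vectors $a_i+a_i'$. It is added to the group sum by replacing the corresponding blocks $a_i$ with $a_i'$. By Step 2, this can be done in all the groups together. □

**Proof of Theorem 3.1.** It remains to prove (2). Let $\varphi$ be false, and suppose that $\Gamma$ is a separator in Chomsky normal form with at most $2^k$ nonterminals. Since $\ell$ is polynomial in $k$, Lemma 3.3 applies for large $k$. We use group $g_0$ to write proofs, and groups $g_1,\dots,g_N$ to write a refuting tuple.

The subspace
$$P=\{\rho\in(\mathbb F_2^K)^N:(0,\rho)\in U_0\}$$
has codimension at most $24k$. By Gaussian elimination there are at most $24k$ coordinates such that every assignment to the remaining coordinates extends to an element of $P$. Hence there is a set $D\subseteq\{1,\dots,N\}$ with $|D|\le24k$ such that the components $\rho_j$, $j\notin D$, of an element of $P$ can be prescribed arbitrarily.

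For $1\le i\le N$, the subspace
$$V_i=\{p\in V:(p,0)\in U_i\text{ and }p[j]=0\text{ for all }j\in D\}$$
has codimension at most $48k$ in $V$. Choose $p_i\in V_i$ outside the span of $p_1,\dots,p_{i-1}$ if this is possible, and put $p_i=0$ otherwise. Let $W$ be the span of $p_1,\dots,p_N$. Either $W=V$ or $W$ contains some $V_i$. In both cases $W$ has codimension at most $48k$.

Define $d\in V^s$ by $d_{g_i}=p_i$ for $1\le i\le N$, with all other entries zero. Let $\mu_1,\dots,\mu_k$ be a basis of $\mathbb F$. The subspace $\bigcap_h\mu_h^{-1}W$ has codimension at most $48k^2<N$, so it contains some $p\ne0$. This $p$ satisfies (a). It satisfies (b) because $\varphi$ has no witness. Thus $d$ is nonzero and refuting. Fix $\pi$ with $\Psi(d,\pi)=1$.

Choose $\rho\in P$ with $\rho_j=\pi+\pi_j^w$ for all $j\notin D$. Apply Lemma 3.3 with $u_0=(0,\rho)$ and with $u_i=(p_i,0)$ for $i\ge1$. The generated string $w'$ has $d^{w'}=d\neq0$, and $\pi_j^{w'}=\pi$ for all $j\notin D$. Moreover, $d_g[j]=1$ implies $j\notin D$. So $w'$ lies in neither $Z_\varphi$ nor $I_\varphi$. This contradicts the assumption that $\Gamma$ is a separator. □

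The first application uses the observation of [18] that an NP oracle can stand in for a bounded teacher.

**Theorem 3.4.** If $R_C^{\rm rep}$ is All-learnable, then $\Delta_2^{\rm P}=\Sigma_2^{\rm P}$.

**Remark.** The proof uses only targets that are not sparse, and it allows the learner an NP oracle. For a bounded-error randomized learner it gives $\Sigma_2^{\rm P}\subseteq\mathrm{RP}^{\rm NP}$, which collapses PH by the relativized theorem of Karp and Lipton [11].

**Proof.** Given $\varphi$, let $X=Rep(L_\varphi)$. By Theorem 3.1(1), there is a number $n$, a fixed polynomial in $k$, such that $X$ has a representation of length at most $n$ whenever $\varphi$ is true.

Run the learner on $(n,\ell)$ with target $X$. Given $\varphi$, membership in $X$ is decidable in polynomial time. So all answers of a bounded teacher, including least counterexamples, can be computed by prefix search with an NP oracle. Accept if the output is a separator for $\varphi$.

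This $\mathrm P^{\rm NP}$ algorithm accepts every true formula. By the remark after Theorem 3.1, it accepts only finitely many false ones. □

**Theorem 3.5.** If $\Delta_2^{\rm P}\ne\Sigma_2^{\rm P}$, then there is a set $A\in\mathrm{P/poly}[\mathit{NFA}]$ such that no $\mathrm{P}^{\mathrm{NP}^{()}}$-machine solves FIND-REP$(A|\mathit{NFA})$ or FIND-REP$(A|\mathit{CFG})$.

**Proof.** Automata can be converted to grammars, so it suffices to treat *CFG*.

Fix a machine $M$ and a finite set $F$. We claim that $M^{F\cup L_\varphi}(0^\ell)$ fails to be a separator for infinitely many true $\varphi$. Indeed, a $\mathrm P^{\rm NP}$ algorithm can compute this output from $\varphi$ and test whether it is a separator. If the claim were false, this algorithm would decide the truth of all but finitely many formulas.

Enumerate the machines as $M_1,M_2,\dots$, each with a polynomial bound on the length of its oracle queries. At stage $i$, put $F=\bigcup_{j<i}L_{\varphi_j}$ and choose a true formula $\varphi_i$ on which $M_i$ fails as in the claim. Take it so long that, for every $j<i$, its parameter $\ell_i$ exceeds both $\ell_j$ and the query bound of $M_j$ on $0^{\ell_j}$. Let $A=\bigcup_iL_{\varphi_i}$.

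Later stages do not affect $M_i^A(0^{\ell_i})$, and $A\cap\{0,1\}^{\ell_i}=L_{\varphi_i}$. So this output is not an $\ell_i$-representation of $A$. Finally, $A^{\le m}$ is a union of at most $m$ sets $L_\varphi$, each with $\varphi$ true and of length at most $m$. It therefore has an nfa of size polynomial in $m$. □

Next we consider the simulation of machines by learners. The idea is to record a witness in the target by deleting a few strings. A machine can locate the deleted strings, whereas a learner can rule out deletions only by presenting a separator.

**Theorem 3.6.** If $\mathrm{P}^{\mathrm{NP}_1^{()}}$ is a lower bound for (Sub,Sup;)-learners on $R_C^{\rm rep}$, then $\Delta_2^{\rm P}=\Sigma_2^{\rm P}$.

**Proof.** Regard $\varphi$ as a binary string. Put $\theta_i=1^{i+1}0$ for $0\le i\le k$, and let
$$Y_\varphi=\{0\varphi\}\cup\bigcup_{i=0}^k\theta_iL_\varphi,\qquad m=\ell+k+2.$$
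A *deletion set* $O$ consists of at most one string from each $\theta_iZ_\varphi$. It *spells* the string $y\in\{0,1\}^k$ defined by $y_i=1$ if and only if $O$ meets $\theta_iZ_\varphi$, for $1\le i\le k$. Put $X_O=Rep(Y_\varphi-O)$.

Consider the following $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine $M$, described for the oracle $X_O$. By prefix search it finds the binary string of length at most $m$ in the oracle that starts with $0$, and so it reads $\varphi$. For each $i$ it then searches for a string of $\theta_iZ_\varphi$ outside the oracle. This reveals $O$ and the string $y$ that $O$ spells. The machine outputs a representation of
$$Rep\Big(\big(\{0\varphi\}\cup\textstyle\bigcup_i\theta_i\Phi(E_{\varphi,y})\big)-O\Big).$$
If $y$ is a witness, this set is exactly $X_O$. Let $n$ be a fixed polynomial in $k$ that bounds the length of the output.

Suppose that a learner $S$ with length bound $b$ simulates $M$. Given $\varphi$, run $S$ on $(n,m)$ with target $X_\emptyset$, computing the answers with an NP oracle. For every superset query answered no, record a counterexample within the length bound.

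The *pieces* of a string are the parts into which the symbols $\#$ divide it. Let $H$ consist of

- the pieces of the recorded counterexamples, and
- the pieces of all strings of length at most $b(n+m)$ in the subset queries answered yes.

Then $H\subseteq Y_\varphi$, and the operations of Section 2.1 give a grammar for $H$ in polynomial time. Accept $\varphi$ if $\theta_iZ_\varphi\subseteq H$ for some $i$. This is a $\mathrm P^{\rm NP}$ algorithm.

If it accepts, then a grammar for $\{x:\theta_ix\in H\}$ is a separator of polynomial length. So only finitely many false formulas are accepted.

Suppose that it rejects although $\varphi$ has a witness $y$. Choose $o_i\in\theta_iZ_\varphi-H$ for each $i$, and put
$$O=\{o_i:1\le i\le k,\ y_i=1\},\qquad O'=O\cup\{o_0\}.$$
Both sets spell $y$. So $M$, and therefore $S$, succeeds on both $X_O$ and $X_{O'}$.

All answers in the simulated run are correct for both of these targets. Negative subset answers and positive superset answers remain correct because the target has only become smaller. The other answers remain correct because no string of $H$ was deleted. Hence $S$ has the same output on both targets. But they differ on $o_0$, which has length at most $m$. This is a contradiction, so every true formula is accepted. □

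The same argument shows that the simulation lemma left open at the end of Section 4 of [18] is false, even if superset queries are allowed as well. No hypothesis is needed.

**Proposition 3.7.** There is an $\mathrm{NP}_1^{()}$-acceptor $M$, accepting on a path exactly when its query is answered no, with the following property. No (Sub,Sup;)-learner for $C$, with time and length bound polynomial in the length of its input $(x,y_0,y_1)$, decides whether $M^X$ accepts $x$ for all repetitive targets $X$ and all $y_0,y_1\in X\cap\{0,1\}^*$.

**Proof.** On input $\varphi$, let $M$ guess a string of $Z_\varphi$ and accept if it is not in the oracle. Take a long false formula $\varphi$, and run the learner on $(\varphi,0,1)$ with target $Rep(\{0,1\}\cup L_\varphi)$. For this target $M$ rejects.

Form $H$ as in the last proof. It has a grammar of polynomial size, and $H\cap\{0,1\}^\ell\subseteq L_\varphi$. By Theorem 3.1(2), it misses some $o\in Z_\varphi$. Deleting $o$ from $L_\varphi$ changes none of the answers, but it makes $M$ accept. □

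If the target has few strings, its teacher needs no NP oracle. This leads to a stronger consequence.

**Theorem 3.8.** Suppose that the finite languages in $C$ are learnable with membership, equivalence, subset, superset and disjointness queries, with least counterexamples. Then $\mathrm P=\mathrm{NP}$.

**Proof.** Zuckerman [19] proved that, for every $\varepsilon>0$, it is NP-hard to distinguish graphs on $\nu$ vertices with chromatic number at most $\nu^\varepsilon$ from those with chromatic number at least $\nu^{1-\varepsilon}$. We take $\varepsilon=1/h$ for a constant $h\ge8$ to be fixed below, and assume that $\nu$ is large in terms of $h$.

Encode the vertices of a graph $G$ by $e=\lceil\log_2\nu\rceil$ bits each, and put $m=2he\le\nu$. Let $L_G\subseteq\{0,1\}^m$ consist of the strings $uv$, where $u$ and $v$ are $h$-tuples of vertices, such that either $u=v$, or $u_i$ and $v_i$ are nonadjacent at the first index $i$ where they differ.

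Suppose that $G$ has a proper coloring with at most $\nu^{1/h}$ colors. Then $L_G$ is the union of the following sets:

- for each sequence of colors $c_1,\dots,c_h$, the strings in which $u_j$ and $v_j$ have color $c_j$ for all $j$;
- for each $i$, each sequence $c_1,\dots,c_{i-1}$, and each pair of distinct nonadjacent vertices $a,a'$, the strings in which $u_j$ and $v_j$ have color $c_j$ for $j<i$, and $(u_i,v_i)=(a,a')$.

There are at most $\nu+h\nu^3$ such sets, and each has a dfa with $O(h\nu)$ states. So $L_G$ has a representation of length at most $n=\nu^c$, where $c$ does not depend on $h$. Any output of the learner on $(n,m)$ has a Chomsky normal form with at most $\nu^{c'}$ nonterminals, where $c'$ does not depend on $h$ either. Fix $h>4(c'+3)$.

Now suppose that $G$ has chromatic number at least $\nu^{1-1/h}$. Then some nonempty vertex set $U$ has no independent subset larger than $|U|/\sqrt\nu$. Otherwise, repeatedly removing independent sets would color $G$ with at most $\sqrt\nu\ln\nu+1$ colors.

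Let a grammar in Chomsky normal form be an $m$-representation of $L_G$. For each $u\in U^h$, choose a parse tree of $uu$ and a node whose yield has length in $(he/2,he]$. Such a node is found by descending to the child with the longer yield. Classify the tuples $u$ by the nonterminal and the interval of this node.

Fix a class. Let $J$ be the set of indices $j$ for which one of the two copies of the $j$th vertex lies wholly inside the interval. Then $|J|\ge h/2-2$, and for $j\in J$ the other copy lies wholly outside the interval.

Let $u\ne u'$ be in the class and agree outside $J$. Exchanging subtrees gives a string of $L_G$ whose halves agree outside $J$ and carry $u_j$ and $u_j'$, in some order, at each $j\in J$. So $u_j$ and $u_j'$ are nonadjacent at the first index where they differ. Thus, once the coordinates outside $J$ and the earlier coordinates in $J$ are fixed, the possible values of the next coordinate in $J$ form an independent set. The class therefore has at most $|U|^h\nu^{-|J|/2}$ members.

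It follows that there are at least $\nu^{h/4-1}$ classes. There are at most $m^2\le\nu^2$ intervals, so the grammar has at least $\nu^{h/4-3}>\nu^{c'}$ nonterminals.

Hence the learner, run on $(n,m)$ with target $L_G$, succeeds in the first case and fails in the second. We can list $L_G$ and build a dfa for its complement in polynomial time. Membership and emptiness tests then suffice to answer all the queries and to check the output in polynomial time. So $\mathrm P=\mathrm{NP}$. □

## 4. Learning Algorithms and Their Applications

We now prove the converses. We first give a learner that uses an oracle in PH, following the approach of [3, 13]. We then show when the teacher can supply an NP oracle.

**Theorem 4.1.** There is a (Sub,Sup;)-learner for $C$, with a fixed oracle in PH, that has the following property. On input $(n,m)$ and with any length bound at least $m$, it outputs an $m$-representation of every target that has an $m$-representation of length at most $n$.

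Let $X$ be the target. Let $D'$ be a set, given by a dfa, whose strings all lie within the length bound. The subset query $H\cap D'$ tests whether $H-X$ meets $D'$. The superset query $H\cup(\Sigma^*-D')$ tests whether $X-H$ meets $D'$. Taking sets $D'=u\Sigma^j$, the learner can find least counterexamples up to any given length within the bound by prefix search. A membership query is a subset query on a singleton.

For Lemma 4.2 and the proof of Theorem 4.1, all languages are restricted to $D=\Sigma^{\le m}$. Note that $|D|\le4^m$. Put $t=m+1$ and $\gamma=1/(8t)$. The learner can perform two kinds of *tests*.

- A *string test* is given by $x\in D$. Its outcome says whether $x\in X$.
- A *union test* is given by $r_1,\dots,r_t\in R^{\le n}$. Put $H=\bigcup_i\Phi(r_i)$. If $X\not\subseteq H$, the outcome is $(+,\min(X-H))$. If $X\subsetneq H$, it is $(-,\min(H-X))$. Otherwise it is "equal".

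For $W\subseteq R^{\le n}$ and a test, let $W_o$ be the set of $r\in W$ for which the target $\Phi(r)$ gives the outcome $o$.

**Lemma 4.2.** For every nonempty $W\subseteq R^{\le n}$ there is a test such that $|W_o|\le(1-\gamma)|W|$ for every outcome $o$ other than "equal".

**Proof.** Let $f(x)$ be the fraction of $r\in W$ with $x\in\Phi(r)$. If $\gamma\le f(x)\le1-\gamma$ for some $x$, use the string test $x$. Otherwise put $F=\{x:f(x)>1-\gamma\}$, so that $f(x)<\gamma$ outside $F$. Let $W'=\{r\in W:\Phi(r)\not\subseteq F\}$.

Suppose that $|W'|\le|W|/2$. Choose $r_1,\dots,r_t$ independently and uniformly from $W-W'$. Each choice misses a given string of $F$ with probability at most $2\gamma\le1/4$. Since $|D|4^{-t}<1$, some choice gives $H=F$. For this union test, every outcome other than "equal" is shared by a fraction less than $\gamma$ of $W$.

Suppose instead that $|W'|>|W|/2$. Choose $r_1,\dots,r_t$ independently and uniformly from $W$. The probability that $F\not\subseteq H$ is at most $1/4$. Each $r\in W'$ accepts a string outside $F$, so $\Phi(r)\subseteq H$ has probability at most $t\gamma=1/8$. By Markov's inequality, the probability that this inclusion holds for more than half of $W'$ is at most $1/4$.

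Fix a choice for which neither event occurs. An outcome $(+,x)$ has $x\notin F$, so it is shared by a fraction less than $\gamma$ of $W$. An outcome $(-,x)$ requires $\Phi(r)\subseteq H$, so it is shared by at most three quarters of $W$. □

**Proof of Theorem 4.1.** The learner keeps the list of tests performed and their outcomes. Let $W$ be the set of $r\in R^{\le n}$ consistent with this list. By hypothesis $W$ is never empty. Given the list, a test and $o$, membership in $W$ and in $W_o$ is decidable in $\mathrm P^{\rm NP}$.

We use Stockmeyer's approximate counting theorem [16] in relativized form. Let $c$ be the number of strings of a given polynomial length that satisfy a fixed PH predicate. Then a deterministic algorithm with a PH oracle computes an estimate between $c$ and $(1+\varepsilon)c$, in time polynomial in the input length and $1/\varepsilon$.

Take $\varepsilon=\gamma/4$, and write $\mathrm{est}$ for the estimate. Call a test *good* if
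$$\mathrm{est}(W_o)\le(1+\varepsilon)(1-\gamma)\,\mathrm{est}(W)$$
for all outcomes $o$ other than "equal". A good test exists by Lemma 4.2. Goodness is a PH predicate, so prefix search with a PH oracle finds one.

The learner performs this test. If the outcome is "equal", it outputs the union. Otherwise $|W|$ is multiplied by at most $(1+\varepsilon)^2(1-\gamma)\le e^{-\gamma/2}$. Initially $|W|\le4^n$, so the learner stops after $O(n/\gamma)$ rounds. □

A *$j$-cube* in $X$ is a tuple $(u,v_0,v_1,z)$ of strings with $v_0\ne v_1$, $|v_0|=|v_1|$ and $u\{v_0,v_1\}^jz\subseteq X$. The next lemma isolates the part of the simulation in [18, Lemma 4.10] that we need.

**Lemma 4.3.** Suppose that a learner knows a $j$-cube in the target, and that the length bound is at least $|u|+j|v_0|+|z|$. Then one superset query decides whether a given CNF formula $\psi$ in $j$ variables is satisfiable.

**Proof.** Let $H$ be the complement of $\{uv_{a_1}\cdots v_{a_j}z:\psi(a)=1\}$. It is the union of the complement of $u\{v_0,v_1\}^jz$ and, for each clause, the set of encodings of the assignments that falsify the clause. Each of these sets has a dfa computable in polynomial time. All encodings lie in the target and within the length bound. So the superset query $H$ is answered no exactly when $\psi$ is satisfiable. □

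Cubes are easy to find in repetitive sets. For automata they can be found without any such promise about the form of the target.

**Lemma 4.4.** Suppose that the target $X$ is not sparse and has an nfa with at most $n$ states. Then a (Sub,Sup;)-learner can find a $j$-cube in $X$, with time and length bound polynomial in $n+j$.

**Proof.** We may assume that the automaton has no $\lambda$-moves and that every state lies on an accepting run. A *loop* at a state is the label of a closed walk at that state. Cut an accepting run at the last visit to its first state, and repeat on the rest of the run. This writes the accepted string as $c_1a_1c_2\cdots a_{i-1}c_i$, where $i\le n$, the $a$'s are letters, and the $c$'s are possibly empty loops.

For a finite set $P$ of strings, let $H_P$ be the set of concatenations of at most $2n$ terms, each a letter or a power of a member of $P$. An nfa for $H_P$ is computable in polynomial time, and
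$$|H_P^{\le L}|\le(4+|P|L)^{2n}.$$

Recall that two nonempty strings commute if and only if they have the same primitive root. If at each state all nonempty loops had the same root, then $X$ would lie in some $H_P$ and would be sparse. So some state has loops with different roots.

Let $c$ be a shortest nonempty loop at this state, and let $p$ be its root. Then $|c|\le n$. Taking the product with a dfa for $p^*$ gives a loop $c'\notin p^*$ of length at most $n(n+1)$. The loops $cc'$ and $c'c$ are distinct and have the same length, which is at most $3n^2$. Thus, for every $i$, the set $X$ has at least $2^i$ strings of length at most $2n+3n^2i$.

Take $i=\kappa n^2$ and $L=2n+3\kappa n^4$, where $\kappa$ is a sufficiently large absolute constant. Comparing the two counts shows that $X^{\le L}\not\subseteq H_P$ whenever $|P|\le(n+1)(L+1)^2$.

The learner starts with $P=\emptyset$. In each of $n+1$ rounds it finds a string in $X^{\le L}-H_P$ and adds all its substrings, including $\lambda$, to $P$. The decomposition of each string found contains a nonempty loop that is not a power of any earlier member of $P$.

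Two rounds give such loops at the same state, say $c$ first and $c'$ later. The root of $c$ was already in $P$ when $c'$ appeared, so $cc'\ne c'c$. Write the earlier string as $ucz$ around the loop $c$. Then $(u,cc',c'c,z)$ is a $j$-cube, and $u,c,c',z\in P$. The learner finds a cube by trying all quadruples from $P$, with one subset query for each. □

We can now prove the main theorem.

**Theorem 4.5.** Let $C$ be *NFA* or *CFG*. The following statements are equivalent.

(a) $\Delta_2^{\rm P}=\Sigma_2^{\rm P}$.

(b) $R_C^{\rm rep}$ is (Sub,Sup;)-learnable.

(c) The whole class $C$ is All-learnable.

(d) For every $A\in\mathrm{P/poly}[C]$, some $\mathrm{P}^{\mathrm{NP}_1^{()}}$-machine solves FIND-REP$(A|C)$.

(e) $\mathrm{P}^{\mathrm{NP}_1^{()}}$ is a lower bound for (Sub,Sup;)-learners on $R_C^{\rm rep}$.

(f) The nfa whose languages are not sparse form a (Sub,Sup;)-learnable subclass of *NFA*.

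The equivalence persists if $\mathrm{P}^{\mathrm{NP}_1^{()}}$ is replaced by $\mathrm{P}^{\mathrm{NP}^{()}}$ in (d) or (e).

**Proof.** Each of (b), (c) and (f) implies (a), by Theorem 3.4 and its remark. Both versions of (d) imply (a) by Theorem 3.5. Both versions of (e) imply (a) by Theorem 3.6.

Assume (a). Then $\mathrm{PH}=\mathrm P^{\rm NP}$, so the learner of Theorem 4.1 can be run with an oracle for CNF satisfiability. Call this learner $S_0$. Let $j$, a polynomial in $n+m$, bound the number of variables in its oracle questions. In each learner below, the length bound is a polynomial large enough to cover all strings used.

For (b), let $X=Rep(Y)$. Use superset queries to find the first two strings $y_0,y_1$ of $Y^{\le m}=X\cap\{0,1\}^{\le m}$. If there are fewer than two, output a representation of $Rep(Y^{\le m})$. Otherwise
$$(\lambda,\ y_0\#y_1\#,\ y_1\#y_0\#,\ y_0)$$
is a $j$-cube, and we run $S_0$ by means of Lemma 4.3.

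This learner needs only that the repetitive target have an $m$-representation of length at most $n$. Suppose that a machine with polynomial time bound $q$ outputs an $m$-representation. That output has length at most $q(n+m)$, so the learner succeeds on input $(q(n+m),m)$. This proves both versions of (e).

For (f), obtain the cube from Lemma 4.4 and proceed in the same way.

For (c), we answer the oracle questions with two queries, as is done for circuits in [5]. Given a CNF formula $\psi$, construct an nfa for the complement $H$ of its set of satisfying assignments. The formula is unsatisfiable if and only if both $X\subseteq H$ and $H\cup X=\Sigma^*$. These are a superset query and an exhaustiveness query.

For (d), let the polynomial $q(m)$ bound the length of some $m$-representation of $A$. The machine runs $S_0$ on $(q(m),m)$ with length bound $m$. A subset or superset query has a negative answer exactly when some string of length at most $m$ is a counterexample. A path of the acceptor guesses this string and checks it with one query to $A$. The same acceptor handles satisfiability questions, ignoring the answer of its oracle. □

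**Theorem 4.6.** Let $C$ be *NFA* or *CFG*. Then $C$ is (Sub,Sup;)-learnable if and only if $\mathrm P=\mathrm{NP}$. The same holds if membership, equivalence and disjointness queries and least counterexamples are added.

**Proof.** If $\mathrm P=\mathrm{NP}$, then the oracle in Theorem 4.1 is in P. The converse is Theorem 3.8. □

## 5. Concluding Remarks

For automata and grammars, $(*)_C$ holds exactly when $\Delta_2^{\rm P}\ne\Sigma_2^{\rm P}$. Theorems 4.5 and 4.6 also measure the effect of the restriction to repetitive sets. Removing it from statement (b) of Theorem 4.5 is the same as proving that $\Delta_2^{\rm P}=\Sigma_2^{\rm P}$ implies $\mathrm P=\mathrm{NP}$.

Circuits probably behave differently. Suppose that some language in $\mathrm{DTIME}(2^{O(n)})$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ at all large lengths. Then the generator of Klivans and van Melkebeek [12] derandomizes the learner of [5], so *CIR* is learnable and $(*)_{CIR}$ fails. If $\Delta_2^{\rm P}\ne\Sigma_2^{\rm P}$ implied $(*)_{CIR}$, this standard hardness assumption would collapse the hierarchy.

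One question about circuits is not addressed by our methods: does the failure of $(*)_{CIR}$ imply that all of *CIR*, and not only its repetitive part, is (Sub,Sup;)-learnable?
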